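\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}{Setting}[section]
\newtheorem{algconfig}{Algorithm Configuration}[section]

\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Esrc}{\mathcal{E}_{\operatorname{src}}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\Tft}{\widetilde{\mathcal{T}}_\lambda}

\title{\textit{What Does It Take to Certify Fine-Tuning?}\\
A Short Proof of Recovery under Structured Task Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
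\maketitle

\begin{abstract}
Kratsios, Cheng, Kim, and Roy proved that an attention head which has sorted the
cells of a grid into $\kappa$ classes can be adapted to a new $\R^D$-valued
regression task by re-estimating only $D\kappa$ numbers from noisy data. With high
probability, the adapted head recovers the new target in $L^p$ on the region where
the classes of the two tasks are compatible.

We give a self-contained proof of this theorem in about one page. A single Chernoff
bound shows both that every cell contains data and that its average noise is small.
Bounded convergence, applied to one deterministic softmax weight per cell, then
supplies the temperature. The proof needs no separate occupancy estimate,
conditioning on the inputs, hard attention, or analysis near the cell boundaries.
The estimator and the sample-size condition are unchanged, and the error bound is
slightly smaller. A supplement applies the same method to their source-recovery
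theorem.
\end{abstract}

\section{Introduction}
\label{s:Intro}

Which estimates are really needed to certify that a fine-tuned attention head
recovers a new task? We consider this question for the main theorem of Kratsios,
Cheng, Kim, and Roy~\cite{KCKR}, titled \emph{Approximate-Symmetry Oracle
Class-Value Fine-Tuning}. Their model has keys $K_i\in\R^d$, values $V_i\in\R^D$,
and a temperature $\lambda>0$:
\begin{equation}
\label{eq:attn}
    \Attn_\lambda(x\mid K,V)\eqdef\sum_i a_i^\lambda(x)\,V_i,
    \qquad
    a_i^\lambda(x)\eqdef
    \frac{e^{-\|x-K_i\|_\infty/\lambda}}{\sum_j e^{-\|x-K_j\|_\infty/\lambda}}.
\end{equation}
Training on a source task places the keys at the midpoints of a grid and ties their
values into $\kappa$ classes. Fine-tuning re-estimates one value per class by
averaging noisy samples $Y_n=g(X_n)+\varepsilon_n$ of an out-of-distribution (OOD)
target $g$. Most of the proof in~\cite{KCKR} is spent on two difficulties.

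\subsection{The Denoising Problem: Must the Samples Be Counted?}

The average over a cell $Q$ has a random denominator, which may vanish.
In~\cite{KCKR}, a binomial tail bound first guarantees a minimum number of samples
per cell. A second concentration inequality is proved for fixed index sets and
transferred to random ones by conditioning on the inputs. The tower property joins
the two.

\subsubsection{First Contribution: One Event for Occupancy and Noise}

We clear the denominator before estimating anything. For scalar noise,
\begin{equation}
\label{eq:idea1}
    \{Q\text{ is empty}\}\cup\{\text{the mean noise in }Q\text{ is at least }t\}
    =
    \Big\{\sum_{n=1}^N I_Q(X_n)(\varepsilon_n-t)\ge0\Big\}.
\end{equation}
The sum has a fixed number of i.i.d.\ terms with negative mean. One use of Markov's
inequality bounds the probability of this event and gives both terms of the required
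sample size (Lemma~\ref{lem:denoise}).

\subsection{The Temperature Problem: Must the Boundaries Be Removed?}

At positive temperature every key receives weight, including keys whose values are
unrelated to $g$ near the query. In~\cite{KCKR}, the error is first bounded for a
zero-temperature head. A tube of small mass is then removed around the cell
boundaries, a uniform gap between the scores is proved outside it, and the two heads
are compared on the tube and on its complement.

\subsubsection{Second Contribution: One Inequality on the Whole Cell}

We bound the positive-temperature head directly. For every $x$ in a compatible cell
$Q$,
\begin{equation}
\label{eq:idea2}
    \|\Tft(x)-g(x)\|_2
    \le
    \underbrace{\|V_Q-g(x)\|_2}_{\text{Error of the cell's own value}}
    +\;B\underbrace{\big(1-a_Q^\lambda(x)\big)}_{\text{Weight on other keys}},
\end{equation}
where $B$ is a deterministic bound valid on the denoising event. The last term does
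not involve the data, is bounded, and tends to zero pointwise as
$\lambda\downarrow0$. It therefore tends to zero in $L^p$.

\subsection*{Organization of the Paper}

Sections~\ref{s:Prelim} and~\ref{s:Algo} recall the definitions and the estimator
of~\cite{KCKR}. The theorem is stated in Section~\ref{s:Result}, earlier work is
credited in Section~\ref{s:Related}, and Section~\ref{s:Conclusion} concludes. The
entire proof is in Section~\ref{s:Proofs}. Supplement~\ref{s:Supp}, which that proof
does not use, removes the dependence of the constant on $D$ and treats source
recovery.

\section{Preliminaries}
\label{s:Prelim}

\subsection{Notation and Terminology}

We write $[m]\eqdef\{1,\dots,m\}$ and denote the indicator of a set $U$ by $I_U$.

\paragraph{Measures}
A Borel probability measure $\mu$ on $[0,1]^d$ is \emph{Ahlfors regular} if closed
$\ell^\infty$-balls of radius $r\in(0,1]$ centred in $[0,1]^d$ have mass between
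$c_-r^d$ and $c_+r^d$, for fixed $0<c_-\le c_+<\infty$. A random vector
$\varepsilon\in\R^D$ is \emph{$(C,\sigma^2)$-sub-Gaussian} if
$\Prob(\|\varepsilon\|_2>u)\le Ce^{-u^2/\sigma^2}$ for all $u>0$. Replacing $C$ by
$\max\{1,C\}$, we take $C\ge1$ throughout. We set $\bar\sigma\eqdef\max\{1,\sigma\}$.

\paragraph{Functions}
A \emph{modulus} is a continuous, strictly increasing
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A map $g:[0,1]^d\to\R^D$ has
modulus $\omega$ if $\|g(x)-g(y)\|_2\le\omega(\|x-y\|_\infty)$ for all $x,y$.

\subsection{Training Samples}

A \emph{training set} of size $N$ for $g$ consists of pairs $(X_n,Y_n)$, $n\in[N]$,
with $Y_n=g(X_n)+\varepsilon_n$. The inputs are i.i.d.\ with law $\mu$. The noise
vectors are i.i.d., centred, $(C,\sigma^2)$-sub-Gaussian, and independent of the
inputs. For a Borel set $U$, let
\[
    N_U\eqdef\sum_{n=1}^N I_U(X_n),
    \qquad
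    S_U\eqdef\sum_{n=1}^N I_U(X_n)\,\varepsilon_n,
    \qquad
    \bar Y_U\eqdef\frac1{N_U}\sum_{n=1}^N I_U(X_n)\,Y_n,
\]
the last being defined when $N_U>0$.

\subsection{Domain Symmetries}

Let $\cQ$ be the family of $q^d$ \emph{open} cubes in the uniform grid of side $1/q$
on $[0,1]^d$. These \emph{cells} are disjoint, and each $Q\in\cQ$ is the open
$\ell^\infty$-ball of radius $1/(2q)$ about its midpoint $\bar Q$. The symmetries of
the source and OOD tasks are partitions of $\cQ$, described by surjections
$c:\cQ\to[\kappa]$ and $\tilde c:\cQ\to[\tilde\kappa]$.

Fix a map $\pi_\star:[\kappa]\to[\tilde\kappa]$ maximizing the number of cells with
$\tilde c(Q)=\pi_\star(c(Q))$. The \emph{compatible cells}, the \emph{compatible
region}, and the \emph{similarity ratio} are
\[
    \cQ_\star\eqdef\{Q\in\cQ:\tilde c(Q)=\pi_\star(c(Q))\},
    \qquad
    \cG_\star\eqdef\bigcup_{Q\in\cQ_\star}Q,
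    \qquad
    \operatorname{Sim}_q\eqdef\frac{\#\cQ_\star}{q^d}.
\]
A constant map already matches some cell, so $\operatorname{Sim}_q>0$.

\section{The Algorithm}
\label{s:Algo}

\subsection{Step 1 - Learn Keys and Classes from the Source Task}

The source phase of~\cite{KCKR} averages the source labels near each midpoint and
groups these averages greedily. It returns a matrix $\widehat K$ whose columns are
distinct midpoints, and a label $\hat c(Q)\in[\hat\kappa]$ for each cell whose
midpoint is a key. We write $C_{\hat c}$ for the $0$--$1$ matrix assigning keys to
labels. The theorem is conditional on the success event
\[
    \Esrc\eqdef
    \big\{\text{every midpoint is a key, }\hat\kappa=\kappa,
    \text{ and }\hat c=c\text{ up to a permutation of }[\kappa]\big\},
\]
so no further details of this phase are needed.

\subsection{Step 2 - Re-Estimate the Class Values}

Given a training set for $g$ and a label $j\in[\hat\kappa]$, let $v_j$ be the
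arithmetic mean of the $\bar Y_Q$ over the cells $Q\in\cQ_\star$ with $\hat c(Q)=j$
and $N_Q>0$. If there is no such cell, let $v_j=0$. The fine-tuned head is
\[
    \Tft\eqdef\Attn_\lambda(\,\cdot\mid\widehat K,\widetilde A\,C_{\hat c}),
    \qquad
    \widetilde A\eqdef(v_1,\dots,v_{\hat\kappa})\in\R^{D\times\hat\kappa}.
\]
Thus the key $\bar Q$ carries the value $V_Q\eqdef v_{\hat c(Q)}$. We denote its
weight in~\eqref{eq:attn} by $a_Q^\lambda$.

\section{Result: Oracle Class-Value Fine-Tuning}
\label{s:Result}

\begin{setting}[OOD Setting]
\label{set:OOD}
Fix $d,D,q\in\mathbb N_+$, class maps $c$ and $\tilde c$, and $\eta\ge0$. Assume:
\begin{enumerate}
    \item[(i)] \textbf{Sampling:} $\mu$ is Ahlfors regular.
    \item[(ii)] \textbf{Continuity:} $g:[0,1]^d\to\R^D$ has modulus $\omega$.
    \item[(iii)] \textbf{Approximate Symmetry:} there are
    $\beta_1,\dots,\beta_{\tilde\kappa}\in\R^D$ with
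    $\|g(\bar Q)-\beta_{\tilde c(Q)}\|_\infty\le\eta$ for all $Q\in\cQ$.
    \item[(iv)] \textbf{Fresh Data:} Step~2 uses a training set of size $N$ for $g$
    that is independent of the data and the random choices of
    Step~1.\footnote{In~\cite{KCKR}, this independence is recorded at the start of
    the proof.}
\end{enumerate}
\end{setting}

\begin{theorem}[Class-Value Fine-Tuning; Kratsios--Cheng--Kim--Roy]
\label{thm:main}
In Setting~\ref{set:OOD}, suppose that $\Prob(\Esrc)>0$, and fix $1\le p<\infty$ and
$0<\delta\le1$. Put $p_\star\eqdef\min_{Q\in\cQ}\mu(Q)$,
$w\eqdef\omega(\frac1{2q})$, and $c_0\eqdef16\,CD$. If
\begin{equation}
\label{eq:N}
    N\ge\frac{c_0}{p_\star}\Big(1+\frac{\bar\sigma^2}{w^2}\Big)
    \log\frac{4Dq^d}{\delta},
\end{equation}
then there is a deterministic $\lambda_0>0$ for which the following hold.
\begin{enumerate}
    \item[(i)] \textbf{Compatible Mass:}
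    $\mu(\cG_\star)\ge\operatorname{Sim}_q\,q^d\,p_\star>0$.
    \item[(ii)] \textbf{Recovery:} Conditionally on $\Esrc$, with probability at
    least $1-\delta$, all $0<\lambda\le\lambda_0$ satisfy
    \begin{equation}
    \label{eq:recovery}
        \E_{X\sim\mu}\Big[\|\Tft(X)-g(X)\|_2^p\,\Big|\,X\in\cG_\star\Big]^{1/p}
        \le4w+2\sqrt D\,\eta.
    \end{equation}
    \item[(iii)] \textbf{Update Size:} On $\Esrc$, the head depends on the OOD data
    only through the $D\kappa$ entries of $\widetilde A$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{s:Proofs}.
\end{proof}

\subsection{Discussion}

\paragraph{This is the full theorem}
The bound in~\cite{KCKR} is $5\,\omega(\sqrt d/q)+2\sqrt D\,\eta$, which is larger
than~\eqref{eq:recovery}. Their sample-size condition is~\eqref{eq:N} with
$\omega(r^\star)$ in place of $w$, where $r^\star$ is the supremum of
$\|x-\bar Q\|_\infty$ over $Q\in\cQ$ and $x\in Q\cap\operatorname{supp}\mu$. An
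Ahlfors regular measure has full support, so $r^\star=1/(2q)$ and the conditions
agree. Their constant is unspecified, and their proof gives one of order $C^2D$.

\paragraph{Hypotheses that are not needed}
The setting of~\cite{KCKR} also makes $\omega$ concave and imposes regularity and
separation conditions on the source task. We omit these, which only enlarges the
scope of the statement. Ahlfors regularity is used only to ensure $p_\star>0$.

\section{Relation to Earlier Proofs}
\label{s:Related}

\paragraph{The Original Argument}
The theorem, the model, and the estimator are due to~\cite{KCKR}, and theirs is the
only earlier proof we know. We keep their triangle inequality for the class averages,
their use of independence to condition on $\Esrc$, and their counts for parts~(i)
and~(iii). Lemma~\ref{lem:denoise} replaces their noise-concentration lemma and the
occupancy and conditioning arguments of their purification lemmas.
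Inequality~\eqref{eq:idea2} replaces their zero-temperature head, routing
proposition, boundary tube, and comparison of soft and hard attention.

\paragraph{Local Averaging}
The cell means form the classical partitioning estimate~\cite[Chapter~4]{GKKW}. The
recent deviation bounds of Bettinger, Portier, and
Saumard~\cite[Theorems~4 and~7]{BPS} cover VC families of data-dependent sets. They
also proceed in two stages, bounding the noise in terms of the empirical count and
then passing to the population mass. The estimator of Hong, Ghoukasian, and
Kratsios~\cite{HGK} builds a minimum count into its definition. Both works concern a
single task.

\paragraph{Inequalities for Ratios}
Clearing a random denominator is an old device, familiar from Fieller's
intervals~\cite{Fieller}. De la Pe\~na~\cite{dlP} and Bercu and Touati~\cite{BT}
bound the tails of self-normalized sums through the Laplace transform of the
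denominator; see especially~\cite[Section~5.1 and~(5.11)]{BT}.
Lemma~\ref{lem:denoise} is an elementary instance of their principle, and we claim no
novelty for it as a concentration inequality. The passage from tails to exponential
moments through $e^u\le u+e^{u^2}$ is taken
from~\cite[proof of Proposition~2.5.2]{Vershynin}. The hyperbolic cosine method in
the supplement is due to Pinelis and Sakhanenko~\cite{PS} and
Pinelis~\cite[proof of Theorem~3.2]{Pinelis}; it is combined with self-normalization
in~\cite{MGR}. We prove every inequality that we use from these sources.

\section{Conclusion}
\label{s:Conclusion}

The fine-tuning guarantee of~\cite{KCKR} follows from one exponential moment and the
familiar pointwise limit of the softmax. Its scope is the same as before: the
compatible cells are supplied by an oracle, recovery is asserted only on those cells,
and the temperature threshold depends on the task but not on the samples. We have not
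revisited the separate scaling laws for $\kappa$ in~\cite{KCKR}.

\section{Proofs}
\label{s:Proofs}

\subsection{Denoising}

The event in the next lemma contains $\{N_U=0\}$, where both sides of its defining
inequality vanish.

\begin{lemma}[Occupancy and Noise Together]
\label{lem:denoise}
Let $t>0$ and $\gamma\eqdef\min\{1,t^2/(8C\sigma^2)\}$. For every Borel set $U$,
\[
    \Prob\big(\|S_U\|_\infty\ge tN_U\big)\le2D\,e^{-N\mu(U)\gamma/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Define $s>0$ by $s^2\sigma^2=\gamma/(2C)$. Then $s^2\sigma^2\le\frac12$ and
$st\ge2\gamma$. Integrating the tail bound gives
\begin{equation}
\label{eq:square}
    \E\,e^{s^2\|\varepsilon_1\|_2^2}
    \le1+\int_0^\infty s^2e^{s^2u}\,Ce^{-u/\sigma^2}\,du
    =1+\frac{Cs^2\sigma^2}{1-s^2\sigma^2}
    \le1+\gamma\le e^{\gamma}.
\end{equation}
Fix one of the $2D$ signed coordinates, and let $\xi_n$ be its value at
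$\varepsilon_n$. Since $\xi_1$ is centred and $e^u\le u+e^{u^2}$ on
$\R$,\footnote{Use $e^u\le1+u+u^2$ for $u\le1$, and $e^u\le e^{u^2}$ for $u\ge1$.}
we get $\E\,e^{s(\xi_1-t)}\le e^{\gamma-st}\le e^{-\gamma}$. By Markov's inequality
and independence,
\begin{align*}
    \Prob\Big(\sum_{n=1}^N I_U(X_n)(\xi_n-t)\ge0\Big)
    &\le\Big(\E\,e^{sI_U(X_1)(\xi_1-t)}\Big)^N\\
    &\le\big(1-\mu(U)+\mu(U)e^{-\gamma}\big)^N
    \le e^{-N\mu(U)\gamma/2},
\end{align*}
where the last step uses $1-e^{-\gamma}\ge\gamma/2$ for $\gamma\in[0,1]$. The event
in the statement is the union of these $2D$ events.
\end{proof}

\subsection{Proof of the Main OOD Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each cell contains a closed ball of radius $1/(4q)$, so $p_\star>0$. Part~(i) holds
because $\cG_\star$ is a disjoint union of $\operatorname{Sim}_q\,q^d\ge1$ cells.
Part~(iii) holds because Step~2 changes only $\widetilde A$, and $\hat\kappa=\kappa$
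on $\Esrc$. We prove~(ii).

\smallskip
\noindent\textit{The cell means.}
Apply Lemma~\ref{lem:denoise} to each cell with $t=w/\sqrt D$. Here
\[
    2/\gamma=\max\{2,\,16CD\sigma^2/w^2\}\le c_0(1+\bar\sigma^2/w^2),
\]
so~\eqref{eq:N} gives $2Dq^de^{-Np_\star\gamma/2}\le\delta$. Hence, with probability
at least $1-\delta$, we have $\|S_Q\|_2<wN_Q$ for every $Q\in\cQ$. By independence,
conditioning on $\Esrc$ does not change this probability. Work on this event and on
$\Esrc$. The strict inequality forces $N_Q>0$. Since $g$ stays within $w$ of
$g(\bar Q)$ on $Q$,
\begin{equation}
\label{eq:cells}
    \|\bar Y_Q-g(\bar Q)\|_2\le2w\qquad\text{for every }Q\in\cQ.
\end{equation}

\smallskip
\noindent\textit{The pointwise error.}
Let $x\in Q\in\cQ_\star$. The value $V_Q$ is the mean of $\bar Y_R$ over the cells
$R\in\cQ_\star$ with $c(R)=c(Q)$, a family that contains $Q$. Each such $R$ has
$\tilde c(R)=\tilde c(Q)$, so $\|g(\bar R)-g(\bar Q)\|_2\le2\sqrt D\,\eta$.
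Combining this with~\eqref{eq:cells} and $\|g(\bar Q)-g(x)\|_2\le w$ gives
\[
    \|V_Q-g(x)\|_2\le3w+2\sqrt D\,\eta.
\]
Every value $V_R$, $R\in\cQ$, is either zero or an average of cell means.
By~\eqref{eq:cells}, it lies within $B\eqdef2w+2\sup_y\|g(y)\|_2<\infty$ of $g(x)$.
The attention weights are nonnegative and sum to one, so
\begin{equation}
\label{eq:pointwise}
    \|\Tft(x)-g(x)\|_2\le3w+2\sqrt D\,\eta+B\big(1-a_Q^\lambda(x)\big).
\end{equation}

\smallskip
\noindent\textit{The temperature.}
On $\Esrc$ the keys are exactly the midpoints, so $a_Q^\lambda$ is a deterministic
function. For $x\in Q$ and $R\ne Q$ we have
$\|x-\bar Q\|_\infty<\frac1{2q}\le\|x-\bar R\|_\infty$. Thus $a_Q^\lambda(x)\to1$ as
$\lambda\downarrow0$. By bounded convergence on each of the finitely many cells,
there is a deterministic $\lambda_0>0$ such that
\[
    \|1-a_Q^\lambda\|_{L^p(\mu(\cdot\mid Q))}\le w/B
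    \qquad\text{for all }Q\in\cQ\text{ and }0<\lambda\le\lambda_0.
\]
By~\eqref{eq:pointwise} and Minkowski's inequality, the error in
$L^p(\mu(\cdot\mid Q))$ is then at most $4w+2\sqrt D\,\eta$ for every
$Q\in\cQ_\star$. Averaging the $p$th powers with weights $\mu(Q)/\mu(\cG_\star)$
proves~\eqref{eq:recovery}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BT}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Ann.\ Appl.\ Probab.}, 18(5):1848--1869, 2008.

\bibitem{BPS}
J.~Bettinger, F.~Portier, and A.~Saumard.
Revisiting local regression: shape regularity, uniform rates, and the limits of
random splits. arXiv:2606.28641, 2026.

\bibitem{dlP}
V.~H. de la Pe\~na.
A general class of exponential inequalities for martingales and ratios.
\emph{Ann.\ Probab.}, 27(1):537--564, 1999.

\bibitem{Fieller}
E.~C. Fieller.
Some problems in interval estimation.
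\emph{J.\ Roy.\ Statist.\ Soc.\ Ser.\ B}, 16(2):175--185, 1954.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{HGK}
R.~Hong, H.~Ghoukasian, and A.~Kratsios.
A closed-form formula for consistent Lipschitz regression on metric spaces with
sparse neural network realizations. arXiv:2609.03129, 2026.

\bibitem{KCKR}
A.~Kratsios, T.~S. Cheng, B.~J. Kim, and D.~Roy.
When is fine-tuning scalable? Certified recovery from noisy data and linear-cost
fine-tuning on structured task shifts. arXiv:2509.00924.

\bibitem{MGR}
D.~Martinez-Taboada, T.~Gonzalez, and A.~Ramdas.
Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity.
arXiv:2511.03606, 2025.

\bibitem{Pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann.\ Probab.}, 22(4):1679--1706, 1994.

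\bibitem{PS}
I.~F. Pinelis and A.~I. Sakhanenko.
Remarks on inequalities for the probabilities of large deviations.
\emph{Theory Probab.\ Appl.}, 30(1):143--148, 1986.

\bibitem{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Supplement: Two Further Uses of the Method}
\label{s:Supp}

\subsection{A Constant Independent of the Output Dimension}

Replacing the exponential by a hyperbolic cosine, as in~\cite{PS,Pinelis}, treats all
coordinates at once. Using the next lemma with $t=w$ in place of
Lemma~\ref{lem:denoise} proves Theorem~\ref{thm:main} with $c_0=16\,C$.

\begin{lemma}[Dimension-Free Variant]
\label{lem:cosh}
With $t$, $\gamma$, and $U$ as in Lemma~\ref{lem:denoise},
\[
    \Prob\big(\|S_U\|_2\ge tN_U\big)\le2\,e^{-N\mu(U)\gamma/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cosh}]
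The function $\varphi(y)\eqdef\cosh\|y\|_2$ is smooth. At radius $r$, each eigenvalue
of its Hessian is $\cosh r$ or $(\sinh r)/r$, and so is at most $\varphi(y)$. Also,
$\varphi(y+uz)\le e^{u\|z\|_2}\varphi(y)$ for $u\ge0$. Taylor's formula gives
\begin{align*}
    \varphi(y+z)-\langle\nabla\varphi(y),z\rangle
    &\le\varphi(y)\Big(1+\|z\|_2^2\int_0^1(1-u)e^{u\|z\|_2}\,du\Big)\\
    &=\varphi(y)\big(e^{\|z\|_2}-\|z\|_2\big)
    \le\varphi(y)\,e^{\|z\|_2^2}.
\end{align*}
With $s$ as in~\eqref{eq:square}, it follows that
$\E\,\varphi(y+s\varepsilon_1)\le e^\gamma\varphi(y)$ for every $y$. Integrating out
the observations one at a time, we obtain
\[
    \E\big[\varphi(sS_U)\,e^{-2\gamma N_U}\big]
    \le\big(1-\mu(U)+\mu(U)e^{-\gamma}\big)^N
    \le e^{-N\mu(U)\gamma/2}.
\]
Since $st\ge2\gamma$, the integrand is at least $\frac12$ when $\|S_U\|_2\ge tN_U$.
Markov's inequality finishes the proof.
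\end{proof}

\subsection{Source Recovery with Adaptive Keys}

We finally prove the theorem \emph{Certified Recovery from Noisy Samples}
of~\cite{KCKR}, with its original constants. The covering argument and the division
into near and far keys are theirs; the simplification lies in the denoising step.
Put $m\eqdef(2q)^d$ and $W\eqdef\omega(\sqrt d/q)$.

\begin{algconfig}[Adaptive Keys]
\label{cfg:adaptive}
Fix $0<\rho<1/(4q)$ and $0<\vartheta\le W$, and split a training set of size $2N$
into halves.
\begin{enumerate}
    \item Among all $z_1,\dots,z_m\in[0,1]^d$ at mutual $\ell^\infty$-distance at
    least $1/(2q)$, choose keys minimizing $\max_n\min_k\|X_n-z_k\|_\infty$, where
    $n$ ranges over the first half. Ties are broken by a fixed Borel rule.
    \item Let $y_k$ be the mean of the second-half labels whose inputs lie in the
    closed $\ell^\infty$-ball $U_k$ of radius $\rho$ about $z_k$. Discard keys with no
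    such input.\footnote{In~\cite{KCKR}, $U_k$ is intersected with the Voronoi cell
    of $z_k$. This has no effect, since $\rho$ is less than half the separation.}
    \item Repeatedly pick an unassigned key $z_j$, and give the value $V_k=y_j$ to
    every unassigned key $z_k$ with $\|y_k-y_j\|_2\le\vartheta$.
\end{enumerate}
Let $\widehat{\mathcal T}_\lambda$ be the head~\eqref{eq:attn} with these keys and
values.
\end{algconfig}

Let $p_{\operatorname{cov}}$ be the least mass of a closed cube in the uniform grid
of side $1/(4q)$. Let $p_\rho$ be the infimum of the masses of closed
$\ell^\infty$-balls of radius $\rho$ centred in $[0,1]^d$. Both are positive when
$\mu$ is Ahlfors regular.

\begin{theorem}[Source Recovery; Kratsios--Cheng--Kim--Roy]
\label{thm:source}
Let $\mu$ be Ahlfors regular, let $f:[0,1]^d\to\R^D$ have modulus $\omega$, and run
Algorithm Configuration~\ref{cfg:adaptive} on a training set for $f$. Fix
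$0<\delta\le1$ and put
$M_\delta\eqdef\lceil4DC^2\sigma^2\omega(\rho)^{-2}\log(8Dm/\delta)\rceil$. If
\begin{equation}
\label{eq:Nsource}
    N\ge\max\Big\{
        \frac1{p_{\operatorname{cov}}}\log\frac{2(4q)^d}{\delta},\;
        \frac{2M_\delta}{p_\rho},\;
        \frac8{p_\rho}\log\frac{4m}{\delta}
    \Big\},
\end{equation}
then there is a deterministic $\lambda_0>0$ such that, with probability at least
$1-\delta$,
\[
    \sup_{x\in[0,1]^d}\|\widehat{\mathcal T}_\lambda(x)-f(x)\|_2\le5W
    \qquad\text{for all }0<\lambda\le\lambda_0.
\]
In particular, the same bound holds in $L^p(\mu)$ for every $1\le p<\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Outside an event of probability at most
$(4q)^de^{-Np_{\operatorname{cov}}}\le\delta/2$, every closed grid cube of side
$1/(4q)$ contains a first-half input. The midpoints of the grid of side $1/(2q)$ are
admissible keys with objective at most $1/(4q)$, so the chosen keys do at least as
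well. Hence every $x\in[0,1]^d$ is within $1/(2q)$ of a key.

Condition on the first half, and apply Lemma~\ref{lem:cosh} to the second half with
$U=U_k$ and $t=2W$. Here $2/\gamma=\max\{2,4C\sigma^2/W^2\}$. Since
$\omega(\rho)\le W$, the last two terms in~\eqref{eq:Nsource} give
$Np_\rho\gamma/2\ge\log(4m/\delta)$. Thus, outside a further event of probability at
most $\delta/2$, every $U_k$ contains a second-half input and has mean noise of norm
at most $2W$.

By construction $\|V_k-y_k\|_2\le W$, so $V_k$ is within $3W$ of an average of values
of $f$ on $U_k\cap[0,1]^d$. Fix $x\in[0,1]^d$. If $\|x-z_k\|_\infty\le3/(4q)$, then
$\|V_k-f(x)\|_2\le3W+\omega(1/q)\le4W$. Any other key has
$\|V_k-f(x)\|_2\le3W+\omega(1)$, and comparison with the nearest key shows that its
weight is at most $e^{-1/(4q\lambda)}$. Therefore
\[
    \|\widehat{\mathcal T}_\lambda(x)-f(x)\|_2
    \le4W+m\,\omega(1)\,e^{-1/(4q\lambda)}.
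\]
The last term is at most $W$ whenever
$\lambda\le\lambda_0\eqdef\big(4q\log(1+m\,\omega(1)/W)\big)^{-1}$.
\end{proof}

\end{document}
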